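# On Convergence of Learned Schrödinger Bridges: Coverage and a Square-Root Law for Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrödinger bridge models are trained by alternately fitting a forward and a backward sampler, each on the output of the other. We study this procedure when every fit has Kullback–Leibler error at most $\delta^2$ on its own training distribution. Without any assumption on the cost or the marginals, $k$ rounds add $O(k\delta^2)$ to the squared Hellinger error of the generated law, up to a constant factor on the initial error. This order is attained in the plane, starting from the exact bridge, through the loss of modes. For bounded data, a smooth strongly log-concave prior and clipped denoisers, the marginals converge linearly, at a dimension-free rate polynomial in the regularization. The error floor is set by $\delta$ and by the data mass that the first-stage model fails to cover at a density ratio of about $\delta^{-2}$. A two-mode example shows that this threshold is correct up to logarithms. If, in addition, the fits use bridge matching and the samples have bounded second moments, the coupling approaches the Schrödinger bridge with polynomial constants.

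## 1. Introduction

The Schrödinger bridge (SB) joins a data distribution to a prior by the diffusion of least control cost. Generative models compute it by iterative proportional fitting (IPF). The first stage is a diffusion model, and each later stage fits a sampler in one time direction to samples drawn in the other. Diffusion Schrödinger bridge (DSB) does this by time reversal (De Bortoli et al., 2021; Vargas et al., 2021). Its matching variant (DSBM) regresses on Brownian bridges (Shi et al., 2023; Peluchetti, 2023). The hope is that the later stages repair the diffusion model and reach the bridge before their own errors pile up.

Deng et al. (2023) prove approximate linear convergence of IPF for a bounded cost $c$, with rate $1-e^{-24\|c\|_\infty/\varepsilon}$. Chen et al. (2023b) allow unbounded costs and ask how strongly the error must depend on the number of iterations. In both works, a stage projects *exactly* onto a perturbed marginal whose score is accurate *everywhere*. A trained network instead errs in the conditional law, and it is accurate only on average over its training distribution. This weaker guarantee suffices for diffusion models (Lee et al., 2022; Chen et al., 2023a), but under it IPF loses its dual formulation.

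The evidence on this setting points both ways. A heuristic bound of Vargas et al. (2021) allows geometric growth of the error. Experiments and Gaussian examples suggest that alternation prevents accumulation altogether (Shi et al., 2023; De Bortoli et al., 2024; Kholkin et al., 2024). The rates of Chizat et al. (2024), Kholkin et al. (2024) and Gentiloni Silveri et al. (2025) concern exact iterations. Khelifa et al. (2026) study the related problem of retraining a diffusion model on its own samples.

We analyze DSB and DSBM under the average guarantee.

- **Accumulation.** The Hellinger error grows at most like $\delta\sqrt k$ (Theorem 1). It can grow at this rate (Theorem 3a), so alternation does not prevent accumulation in general.
- **Repair.** For bounded data, a smooth strongly log-concave prior and clipped denoisers, the later stages recover the data that the first stage covers at ratio somewhat below $\delta^{-2}$ (Theorem 2). They may recover nothing beyond that ratio (Theorem 3b).
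- **The bridge.** Under the same conditions and a second-moment bound, DSBM with a covering first stage learns the SB from polynomially many regressions of inverse-polynomial accuracy (Theorem 4 and Corollary 1).

## 2. Preliminaries

### 2.1. Schrödinger Bridge Problem

Let $X\sim\mu_\star$ be the data at time $0$ and $Y\sim\nu_\star$ the prior at time $1$. The reference process is Brownian motion in $\mathbb R^d$ with variance $\varepsilon$ per unit time. The static SB $\pi_\star$ minimizes

$$J(\pi)=I(X;Y)-\varepsilon^{-1}\mathbb E\langle X,Y\rangle \tag{1}$$

over couplings of $\mu_\star$ and $\nu_\star$, where $I$ is mutual information. We write $J_\star(\mu,\nu)$ for the minimum with marginals $\mu,\nu$. For marginals with finite second moments, there are integrable potentials such that (Nutz, 2022)

$$\mathrm d\pi_\star=e^{\langle x,y\rangle/\varepsilon-\Psi(x)-\Phi(y)}\,\mathrm d(\mu_\star\otimes\nu_\star),\qquad J(\pi)-J(\pi_\star)=\mathrm{KL}(\pi|\pi_\star) \tag{2}$$

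for every coupling $\pi$. Filling in Brownian bridges gives the dynamic SB, which is a Markov diffusion.

### 2.2. Divergences

For finite measures, let $H^2(\alpha,\beta)=\int(\sqrt{\mathrm d\alpha}-\sqrt{\mathrm d\beta})^2$. The distance $H$ does not increase under Markov kernels. For probability measures, $\mathrm{TV}\le H$ and $H^2\le \mathrm{KL}$. The Jensen–Shannon divergence satisfies (Topsøe, 2000)

$$\mathrm{JS}(\alpha,\beta)=\min_\gamma\tfrac12\big[\mathrm{KL}(\alpha|\gamma)+\mathrm{KL}(\beta|\gamma)\big],\qquad \tfrac14H^2\le \mathrm{JS}\le H^2, \tag{3}$$

and the minimum is attained at $\gamma=(\alpha+\beta)/2$. For a kernel $K$, we write $\alpha K$ for the output law and $\alpha\otimes K$ for the joint law. The letter $C$ denotes universal constants.

## 3. From Iterative Proportional Fitting to Learned Samplers

### 3.1. Denoisers and the Markovian projection

Suppose $|X|\le R$, and set $L=R/\varepsilon$. Let $X_t$ be the Brownian bridge from $X$ to $Y$. Put $u=R^2(1-t)/(\varepsilon t)$ and $\theta_u=RX_t/(\varepsilon t)$. Then

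$$\theta_u=LY+uX/R+W_u,\qquad u\ge0, \tag{4}$$

where $W$ is a standard Brownian motion independent of $(X,Y)$. This is the time scale of stochastic localization (El Alaoui & Montanari, 2022).

A backward sampler with a *clipped denoiser* takes $y$ and solves

$$\mathrm d\theta_u=b(u,\theta_u)\,\mathrm du+\mathrm dW_u,\qquad \theta_0=Ly,\qquad b\text{ measurable},\quad |b|\le1. \tag{5}$$

It returns $R\lim_{u\to\infty}\theta_u/u$, or $0$ if the limit does not exist.

Let $\pi$ be a law of $(X,Y)$ with $\mathbb E|Y|^2<\infty$. Its ideal denoiser is $m_u(\theta)=\mathbb E[X/R\mid\theta_u=\theta]$. Running (5) with $b=m$ from the $Y$-marginal of $\pi$ gives a new coupling $\mathcal M\pi$, the *Markovian projection*. It has the same marginals as $\pi$ (see Appendix C), and it leaves every SB unchanged.

### 3.2. Alternating training

> **Algorithm 1.** One round of alternating training. The input $B_0$ is the first-stage backward sampler.
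>
> 1. Form $\pi_{2k}=\nu_\star\otimes B_k$. The generated law is $\mu_k=\nu_\star B_k$.
> 2. On samples of $\pi_{2k}$, fit a forward sampler $F_k$ to a target kernel $\bar F_k$.
> 3. Form $\pi_{2k+1}=\mu_\star\otimes F_k$. The noised law is $\nu_k=\mu_\star F_k$.
> 4. On samples of $\pi_{2k+1}$, fit a backward sampler $B_{k+1}$ to a target kernel $\bar B_{k+1}$.

In DSB, the targets are the conditional laws of the training coupling $\pi_j$. In DSBM, they are the conditional laws of $\mathcal M\pi_j$. In both cases,

$$\mu_k\bar F_k=\nu_\star,\qquad \nu_k\bar B_{k+1}=\mu_\star. \tag{6}$$

With exact fits and the reference process as initialization, both methods produce the IPF iterates (Shi et al., 2023). Theorems 1 and 2 use nothing about the targets except (6).

## 4. Convergence of Learned Schrödinger Bridges

**Assumption A1 (Accuracy on the training distribution).** *For every round $k$,*

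$$\int \mathrm{KL}\big(\bar F_k(x)\,|\,F_k(x)\big)\,\mu_k(\mathrm dx)\le\delta^2,\qquad \int \mathrm{KL}\big(\bar B_{k+1}(y)\,|\,B_{k+1}(y)\big)\,\nu_k(\mathrm dy)\le\delta^2 .$$

For exactly simulated diffusions, Girsanov's theorem bounds each integral by $(2\varepsilon)^{-1}\int_0^1\mathbb E|\text{drift error}|^2\,\mathrm dt$, evaluated on the training data. This is the usual $L^2$ assumption. Each sampler is trained under $\mu_k$ or $\nu_k$, but it is deployed under $\mu_\star$ or $\nu_\star$.

**Assumption A2 (Prior).** *The prior $\nu_\star=e^{-V}$ is centered, and $\mathrm I\preceq\nabla^2V\preceq\beta \mathrm I$.*

The standard Gaussian has $\beta=1$.

**Assumption A3 (Bounded data and clipping).** *The data lie in the ball of radius $R$, where $R$ is chosen so that $L=R/\varepsilon\ge\sqrt\beta$. Every $B_k$ has the form (5).*

The data may have any number of modes, and the network need not be continuous. In DSBM the regression target lies in the unit ball, so clipping can only reduce the loss. In DSB, clipping is a restriction on the model. The cost itself is unbounded.

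**Assumption A4 (Second moment).** *For some $D\ge\sqrt d$ and all $k$, $\int|y|^2\,\nu_k(\mathrm dy)\le D^2$.*

Only Theorem 4 and its corollary use A4.

**Accumulation of errors and proof sketches.** The chain rule for KL separates the error of a starting law from the error of a conditional law. It cannot be iterated directly, because successive stages use opposite directions of KL. The Jensen–Shannon divergence keeps one side of the chain rule and is symmetric.

**Theorem 1.** *On any standard Borel spaces, assume (6) and A1. Then*

$$\mathrm{JS}(\nu_k,\nu_\star)\le \mathrm{JS}(\mu_k,\mu_\star)+\tfrac12\delta^2,\qquad \mathrm{JS}(\mu_{k+1},\mu_\star)\le \mathrm{JS}(\nu_k,\nu_\star)+\tfrac12\delta^2 .$$

*In particular, $H^2(\mu_n,\mu_\star)\le4H^2(\mu_m,\mu_\star)+4(n-m)\delta^2$ for $m\le n$.*

**Approximate linear convergence.** For $M\ge1$, define the *uncovered mass* of the first stage by

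$$a(M)=\int(\mathrm d\mu_\star-M\,\mathrm d\mu_0)_+ .$$

The error of the first stage in total variation is $a(1)$. Similar quantities govern importance sampling (Chatterjee & Diaconis, 2018).

Every clipped sampler contracts $\chi^2$ divergence from the prior, however badly it was trained (Lemma 1). We apply this to the covered part of the data, on which the change of distribution costs at most a factor $M$.

**Theorem 2.** *Assume (6) and A1–A3, with $0<\delta\le\frac12$. Let $\kappa=10^{-6}L^{-2}$ and $\ell=\lceil2\kappa^{-1}\log(1/\delta)\rceil$. For all $M\ge1$ and $k\ge0$,*

$$H^2(\mu_k,\mu_\star)+H^2(\nu_k,\nu_\star)\le C\big(Me^{-\kappa k}+a(M)+M\ell^2\delta^2+k\delta^2\big). \tag{7}$$

The bound does not involve the dimension. The later stages replace $a(1)$ by $a(M)$, for $M$ as large as a small multiple of $(\ell\delta)^{-2}$. The next theorem shows that both the term $k\delta^2$ and this coverage threshold are real.

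**Theorem 3.** *Let $\varepsilon=1$ and let $\nu_\star$ be the standard Gaussian. The following runs satisfy A1–A3 for both DSB and DSBM.*

*(a) Let $N\ge16$ be even, and let $\mu_\star$ be uniform on $N$ distinct points of the unit circle. There is a run with $\delta^2=20/N$ and $\pi_0=\pi_\star$ such that*

$$H^2(\mu_k,\mu_\star)\ge k\delta^2/80\qquad\text{for }8\le k\le N/2 .$$

*At round $N/2$, half of the modes together receive probability at most $2/N$.*

*(b) Let $d=1$ and $R\ge1$, and let $\mu_\star$ be uniform on $\{0,R\}$. Let $B_0$ be the exact time reversal of the reference process started from $\mu_\star$. Then $p:=\mu_0(\{R\})\le\frac12e^{-R^2/8}$. There is a run with $\delta^2=p\log(e/p)$ in which $\mu_k=\mu_0$ for every $k$.*

In (b), $a(1/(2p))=0$ and $\log(1/p)=O(R^2)$. Theorem 2 therefore gives small error at round $\ell$ once $\delta^2$ is below $p$ by a factor polylogarithmic in $1/p$. So the threshold in this example is $\delta^2\approx p$, up to logarithms.

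**From the marginals to the bridge.** Accurate marginals do not make a coupling optimal. For DSBM, we use a smoothed version of $J$ that is stable under errors in total variation and decreases under $\mathcal M$ (Lemma 2). A small decrease forces near-optimality (Lemma 3).

**Theorem 4.** *Consider DSBM under A1–A4. Let $n-m\ge CL^4\log(2LD)$ and $0<\zeta\le1$. Suppose that*

$$\delta+\max\{\mathrm{TV}(\mu_k,\mu_\star),\mathrm{TV}(\nu_k,\nu_\star)\}\le\zeta\qquad\text{for }m\le k\le n.$$

*Then*

$$\mathrm{TV}(\pi_{2n+2},\pi_\star)^2\le C\Big(\frac{L^8}{n-m}+L^{9/2}D^{1/2}\zeta^{1/4}\Big). \tag{8}$$

**Corollary 1.** *Consider DSBM under A1–A4, and suppose $a(M)\le M\delta^2$. For $\alpha\in(0,1)$, there is $n=\mathrm{poly}(L,1/\alpha,\log D,\log M)$ such that $\mathrm{TV}(\pi_{2n},\pi_\star)\le\alpha$ whenever $\delta\le1/\mathrm{poly}(L,D,M,1/\alpha)$.*

*If $B_0$ is fitted to accuracy $\delta$ by bridge matching on $\mu_\star\otimes\nu_\star$, the coverage condition holds with $M=4$, for every $\varepsilon$.*

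The initialization thus matters. Starting from the reference process can require accuracy exponentially small in $R^2$, as in Theorem 3(b). Starting DSBM from the independent coupling requires only inverse-polynomial accuracy.

## 5. Conclusions and Limitation

When each stage is accurate on its own training data, alternating training accumulates Hellinger error at the worst-case rate $\delta\sqrt k$. Under A2 and A3, what it can repair is governed by the coverage of the first stage.

We assume the accuracy in A1 and do not derive it from a sample size or an architecture. Time discretization and early stopping are not analyzed separately. Theorem 4 does not apply to DSB, and we do not expect its exponents to be optimal. Theorem 3(a) is a worst-case construction in which the forward sampler sends lost modes far into the tail of the prior. It does not say that typical training collapses.

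## A. Proof of Convergence of the Marginals

**Proof of Theorem 1.** Let $\alpha,\alpha'$ be probability measures, let $K,K'$ be kernels, and put $\gamma=(\alpha+\alpha')/2$. By data processing, (3) and the chain rule,

$$\begin{aligned}\mathrm{JS}(\alpha K,\alpha'K')&\le\tfrac12\mathrm{KL}(\alpha\otimes K\,|\,\gamma\otimes K')+\tfrac12\mathrm{KL}(\alpha'\otimes K'\,|\,\gamma\otimes K')\\&=\mathrm{JS}(\alpha,\alpha')+\tfrac12\int \mathrm{KL}(K|K')\,\mathrm d\alpha .\end{aligned}$$

Apply this with $(\alpha,K,\alpha',K')=(\mu_k,\bar F_k,\mu_\star,F_k)$, and then with $(\nu_k,\bar B_{k+1},\nu_\star,B_{k+1})$. Equation (6) and A1 give the two inequalities. Summing them and using (3) gives the last claim. □

The next lemma uses the conductance argument of Lovász (1999).

**Lemma 1.** *Assume A2 and $L\ge1$. Let $B$ have the form (5), and let $(X,Y)\sim\nu_\star\otimes B$. For every $g\in L^2(\nu_\star)$,*

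$$\mathrm{Var}\,\mathbb E[g(Y)\mid X]\le(1-\kappa)\,\mathrm{Var}\,g(Y).$$

**Proof** By Girsanov's theorem and Pinsker's inequality, the law of $\theta_{1/16}$ is within $1/8$ of $\mathcal N(Ly,\mathrm I/16)$ in total variation. The output depends on $y$ only through $\theta_{1/16}$. Hence, if $|y-y'|\le r:=1/(7L)$,

$$\mathrm{TV}(B(y),B(y'))\le\tfrac14+4L|y-y'|/\sqrt{2\pi}\le\tfrac12 .$$

Let $P$ be the kernel that applies $B$ and then redraws $Y$ given $X$. It is reversible for $\nu_\star$ and obeys the same bound in total variation. For centered $g$, the left side of the lemma equals $\langle g,Pg\rangle$.

Fix a set $A$ with $\nu_\star(A)\le\frac12$. Define

$$S_1=\{y\in A:P(y,A^c)<\tfrac14\},\qquad S_2=\{y\notin A:P(y,A)<\tfrac14\},$$

and let $S_3$ be the rest of the space. The sets $S_1$ and $S_2$ are at distance at least $r$.

By A2, every set $S$ has boundary measure at least $\frac12\min\{\nu_\star(S),\nu_\star(S^c)\}$ (Bakry & Ledoux, 1996). Integrating over the enlargements of $S_1$ gives

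$$\nu_\star(S_3)\ge\tfrac r2\min\{\nu_\star(S_1),\nu_\star(S_2)\}.$$

If this minimum is below $\nu_\star(A)/2$, then $\nu_\star(S_3)\ge\nu_\star(A)/2$ directly. In either case, $\nu_\star(S_3)\ge r\nu_\star(A)/4$. By reversibility,

$$\int_AP(y,A^c)\,\nu_\star(\mathrm dy)\ge\tfrac18\nu_\star(S_3)\ge\frac{\nu_\star(A)}{224L}.$$

A reversible kernel with conductance $h$ has spectral gap at least $h^2/8$ (Lawler & Sokal, 1988). The gap of $P$ is therefore at least $\kappa$. □

**Proof of Theorem 2.** Write $a=a(M)$. We may assume $a\le\frac12$, since otherwise (7) is trivial. Start from the covered part $\xi_0=\omega_0=\min\{\mu_\star,M\mu_0\}$, which has mass $1-a$. Propagate it in two ways:

$$\xi_{k+1}=\xi_kF_k\bar B_{k+1},\qquad \omega_{k+1}=\omega_k\bar F_kB_{k+1}.$$

By (6) and induction,

$$\xi_k\le\mu_\star,\qquad \xi_kF_k\le\nu_k,\qquad \omega_k\le M\mu_k,\qquad \omega_k\bar F_k\le M\nu_\star .$$

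*The two sequences stay close.* These dominations and A1 give

$$H(\omega_kF_k,\omega_k\bar F_k)\le\sqrt M\delta,\qquad H(\xi_kF_k\bar B_{k+1},\xi_kF_kB_{k+1})\le\delta .$$

The triangle inequality and data processing then yield $H(\xi_k,\omega_k)\le2k\sqrt M\delta$.

*The second sequence mixes.* Let $g_k=\mathrm d\omega_k/\mathrm d\mu_k$. Its mean is $1-a$, and $\mathrm{Var}_{\mu_0}g_0\le M$. Applying $\bar F_k$ replaces $g_k$ by a conditional expectation, which is a density with respect to $\nu_\star$. Applying $B_{k+1}$ then multiplies the variance by at most $1-\kappa$, by Lemma 1. Hence

$$H^2(\omega_k,(1-a)\mu_k)\le\frac{\mathrm{Var}_{\mu_k}g_k}{1-a}\le2Me^{-\kappa k}.$$

*Conclusion.* If $\alpha'\le\alpha$, then $H^2(\alpha,\alpha')$ is at most the difference of the masses. Passing from $\mu_\star$ through $\xi_k$, $\omega_k$ and $(1-a)\mu_k$ to $\mu_k$ gives

$$H(\mu_\star,\mu_k)\le2\sqrt a+2k\sqrt M\delta+\sqrt{2M}\,e^{-\kappa k/2}.$$

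This proves the bound on $\mu_k$ for $k\le\ell$. For $k>\ell$, use $e^{-\kappa\ell}\le\delta^2$ and apply Theorem 1 from round $\ell$. The first inequality of Theorem 1 transfers the bound to $\nu_k$. □

## B. Proof of the Lower Bounds

Every coupling below has the form (2) for its own marginals. This has three consequences. The targets of DSB and DSBM coincide. Every sampler is a Markov diffusion, and the backward ones have the form (5). Finally, all the processes share their Brownian bridges, so the errors on path space equal the errors in A1.

**Proof of Theorem 3(a).** Let $x_1,\dots,x_N$ be the modes. For $0\le k\le N/2$, define

$$w_k(i)=\begin{cases}2^{-(k+1-i)},&i\le k,\\1,&i>k,\end{cases}\qquad Z_k=\sum_iw_k(i)\in[N/2,N],\qquad \mu_k(x_i)=\frac{w_k(i)}{Z_k}.$$

Let $\pi_{2k}$ be the SB between $\mu_k$ and $\nu_\star$. Its backward kernel is

$$B_k(x_i|y)=\mu_k(x_i)\,e^{\langle x_i,y\rangle-\Psi_k(x_i)-\Phi_k(y)}.$$

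In particular, $\pi_0=\pi_\star$.

*Forward samplers.* Put $\alpha_k=e^{-1/N}Z_k/N$. All entries of $\mu_\star-\alpha_k\mu_k$ are positive. The points lie on a circle, so the output law $\mathcal N(\Lambda x_i,\mathrm I)B_k$ tends to the point mass at $x_i$ as $\Lambda\to\infty$. For large $\Lambda$, we can therefore solve a linear system, whose matrix is close to the identity, to find $c_i>0$ such that

$$\nu_k:=\alpha_k\nu_\star+\sum_ic_i\,\mathcal N(\Lambda x_i,\mathrm I)\qquad\text{satisfies}\qquad\nu_kB_k=\mu_\star .$$

Set $\pi_{2k+1}=\nu_k\otimes B_k$, and let $F_k$ be its conditional law of $Y$ given $X$.

*Forward error.* Since $\nu_k\ge\alpha_k\nu_\star$,

$$F_k(\mathrm dy|x_i)\ge N\alpha_kB_k(x_i|y)\,\nu_\star(\mathrm dy)=e^{-1/N}w_k(i)\,\bar F_k(\mathrm dy|x_i).$$

The forward error is thus at most

$$\frac1N+\frac{\log2}{Z_k}\sum_{t\ge1}t\,2^{-t}\le\frac4N .$$

*Backward error.* The target is $\bar B_{k+1}=B_k$. The function $\Phi_k$ is $1$-Lipschitz, and

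$$\Psi_k(x)=\log\int e^{\langle x,y\rangle-\Phi_k(y)}\,\nu_\star(\mathrm dy).$$

Gaussian integration by parts gives $\nabla\Psi_k(x)=x-\mathbb E[\nabla\Phi_k(Y)\mid X=x]$. So $\Psi_k$ has oscillation at most $4$ on the unit ball. Also,

$$\mathrm{TV}(\mu_k,\mu_{k+1})\le\frac{Z_k-Z_{k+1}}{Z_k}\le\frac2N .$$

In the symmetrized KL divergence between $\pi_{2k}$ and $\pi_{2k+2}$, the terms in $\Phi$ cancel. Hence

$$\int \mathrm{KL}(B_k|B_{k+1})\,\mathrm d\nu_\star\le\int\Big(\log\frac{\mu_k}{\mu_{k+1}}-\Psi_k+\Psi_{k+1}\Big)\mathrm d(\mu_k-\mu_{k+1})\le(8+\log2)\frac2N\le\frac{18}N .$$

The function $\mathrm{KL}(B_k(y)|B_{k+1}(y))$ is bounded in $y$. Its integral under $\mathcal N(\Lambda x_i,\mathrm I)$ tends to zero as $\Lambda\to\infty$, because both kernels concentrate on $x_i$. For large $\Lambda$, the backward error under $\nu_k$ is therefore at most $20/N$.

*Lost mass.* The first $k$ modes have mass $k/N$ under $\mu_\star$ and at most $2/N$ under $\mu_k$. For $k\ge8$,

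$$H^2(\mu_k,\mu_\star)\ge\frac{(\sqrt k-\sqrt2)^2}N\ge\frac k{4N}=\frac{k\delta^2}{80}.\qquad\square$$

**Proof of Theorem 3(b).** We have $B_0(R|y)=e^z/(1+e^z)\le e^{z/2}/2$ with $z=Ry-R^2/2$. Integrating under $\nu_\star$ gives $p\le\frac12e^{-R^2/8}$.

For all $k$, take $F_k(x)=\mathcal N(x,1)$ and $B_k=B_0$. Every backward stage is then exact. Since $\nu_k\ge\nu_\star/2$,

$$F_k(\mathrm dy|x)=2B_0(x|y)\,\nu_k(\mathrm dy)\ge\mu_0(x)\,\bar F_k(\mathrm dy|x).$$

The forward error is at most the Shannon entropy of $\mu_0$, which is at most $p\log(e/p)$. □

## C. Proof of Convergence to the Bridge

We replace $X$ by $X/R$ and write $\Theta=LY$, so that $J=I(X;\Theta)-\mathbb E\langle X,\Theta\rangle$. Call a law $\pi$ *admissible* if $|X|\le1$ and $\mathbb E|Y|^2\le D^2$. Under A2–A4, every $\pi_j$ is admissible. We write $\|\cdot\|$ for $L^2$ norms.

Let $p_u$ be the density of $\theta_u$ in (4). The solution of (5) with $b=m$ also has marginals $p_u$ (Brunick & Shreve, 2013, together with uniqueness in law for bounded drifts). Along this solution,

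$$\mathrm d(\theta_u/u)=\big(m_u-\theta_u/u\big)\frac{\mathrm du}u+\frac{\mathrm dW_u}u,\qquad \mathbb E|m_u-\theta_u/u|\le\frac{LD}u+\sqrt{\frac du}.$$

So $\theta_u/u$ converges almost surely, and $\mathcal M\pi$ has the marginals of $\pi$.

For $u>0$, define

$$s_u=\nabla\log p_u(\theta_u|X)-\nabla\log p_u(\theta_u),\qquad r_u=s_u-\big(X-m_u(\theta_u)\big).$$

Both have conditional mean zero given $\theta_u$. The quantity $\|r_u\|^2$ is a one-sided version of the projected Fisher information of Conforti et al. (2023). The smoothed objective is

$$J_u(\pi)=I(X;\theta_u)-\mathbb E\langle X,\Theta\rangle-\frac12\int_0^u\mathbb E|X-m_v(\theta_v)|^2\,\mathrm dv .$$

The next lemma refines the monotonicity of $J$ under $\mathcal M$ (Shi et al., 2023; Peluchetti, 2023). Part (i) extends the I-MMSE identity of Guo et al. (2005).

**Lemma 2.** *Let $\pi,\pi'$ be admissible.*

*(i) $\frac{\mathrm d}{\mathrm du}J_u(\pi)=-\frac12\|r_u\|^2$, and $J_u(\pi)\le J(\pi)$.*

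*(ii) $J(\mathcal M\pi)\le J_U(\pi)$ for every $U>0$.*

*(iii) If $\mathrm{TV}(\pi,\pi')\le\zeta\le1$ and $U=LD/\sqrt\zeta$, then $|J_U(\pi)-J_U(\pi')|\le8LD\sqrt\zeta$.*

**Proof** (i) The densities $p_u$ and $p_u(\cdot|x)$ are Gaussian convolutions with finite second moments and Fisher information at most $d/u$. They solve Fokker–Planck equations with the bounded drifts $m_u$ and $x$. Their differential entropies $h$ therefore satisfy

$$\frac{\mathrm d}{\mathrm du}h(\theta_u|X)=\tfrac12\|\nabla\log p_u(\theta_u|X)\|^2,\qquad \frac{\mathrm d}{\mathrm du}h(\theta_u)=\tfrac12\|\nabla\log p_u\|^2-\mathbb E\langle X,\nabla\log p_u\rangle .$$

The conditional score has mean zero given $X$. Subtracting the two identities gives

$$\frac{\mathrm d}{\mathrm du}I(X;\theta_u)=\mathbb E\langle X,s_u\rangle-\tfrac12\|s_u\|^2=\tfrac12\|X-m_u\|^2-\tfrac12\|r_u\|^2 .$$

This is the stated derivative. Moreover, $I(X;\theta_u)\le I(X;\Theta)+u/2$. So $\limsup_{u\to0}J_u\le J$, and monotonicity gives $J_u\le J$.

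(ii) Let $\mu$ be the law of $X$. Let $\pi^\circ$ be the SB with the marginals of $\pi$, and let $\Psi$ be its potential in $x$. Under $\pi^\circ$, the law of $X$ given the path up to time $u$ is

$$K_u(\mathrm dx|\theta_u)=e^{\langle\theta_u,x\rangle-u|x|^2/2-\Psi(x)-\Phi_u(\theta_u)}\mu(\mathrm dx),$$

where $\Phi_u$ normalizes. So $\theta$ is Markov under $\pi^\circ$, with drift $\nabla\Phi_u$. By data processing and Girsanov's theorem,

$$J(\mathcal M\pi)+\mathbb E\Phi_0(\Theta)+\mathbb E\Psi(X)=\mathrm{KL}(\mathcal M\pi|\pi^\circ)\le\frac12\int_0^\infty\|m_u-\nabla\Phi_u\|^2\,\mathrm du. \tag{9}$$

We have $\partial_u\Phi+\frac12\Delta\Phi+\frac12|\nabla\Phi|^2=0$. By Itô's formula, the contribution of $[0,U]$ to the right side of (9) is

$$\frac12\int_0^U\|m_u\|^2\,\mathrm du-\mathbb E\Phi_U(\theta_U)+\mathbb E\Phi_0(\Theta). \tag{10}$$

Under $\pi$, the process $(\theta_u)_{u\ge U}$ has drift $\mathbb E[X\mid\theta_v,\ U\le v\le u]$ in its own filtration. The conditional mean of this drift given $\theta_u$ is $m_u$. By Jensen's inequality and Girsanov's theorem, the contribution of $[U,\infty)$ is at most the expected KL divergence between the laws of this process given $\theta_U$ under $\pi$ and under $\pi^\circ$. By data processing, that is at most

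$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X|\theta_U)\,|\,K_U(\cdot|\theta_U)\big)=I(X;\theta_U)-\mathbb E\langle X,\Theta\rangle-\tfrac U2\|X\|^2+\mathbb E\Psi(X)+\mathbb E\Phi_U(\theta_U). \tag{11}$$

The sum of (10) and (11) is $J_U(\pi)+\mathbb E\Phi_0(\Theta)+\mathbb E\Psi(X)$. Comparing with (9) proves (ii).

(iii) Write $\pi=(1-\zeta)\pi_c+\zeta\pi_a$ and $\pi'=(1-\zeta)\pi_c+\zeta\pi_b$. The two values of $\mathbb E\langle X,\Theta\rangle$ differ by at most $2LD\sqrt\zeta$. The minimum mean-square errors differ by at most $4\zeta$ at each time, which contributes $2\zeta U$.

Let $\tilde I=I(X,\Theta;\theta_U)$. The Gaussian channel bound gives

$$0\le\tilde I-I(X;\theta_U)\le \frac{L^2D^2}{2U},\qquad \zeta\tilde I(\pi_a)\le\frac{\zeta\,\mathbb E_{\pi_a}|\Theta+UX|^2}{2U}\le \frac{L^2D^2}U+\zeta U .$$

Conditioning on the mixture label gives

$$\tilde I(\pi)\le(1-\zeta)\tilde I(\pi_c)+\zeta\tilde I(\pi_a)+\tfrac32\sqrt\zeta,\qquad \tilde I(\pi')\ge(1-\zeta)\tilde I(\pi_c),$$

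since the label has entropy at most $\frac32\sqrt\zeta$. Add these bounds and exchange the roles of $\pi$ and $\pi'$. □

**Lemma 3.** *Assume A2 and $L\ge\sqrt\beta$. Let $\pi$ be admissible, with marginals $\mu,\nu_\star$ and $J(\pi)<\infty$. For $U\ge1$, put $G=J(\pi)-J_U(\pi)$. Then*

$$J_U(\pi)-J_\star(\mu,\nu_\star)\le CL^4\big(G+\sqrt G\big).$$

**Proof** Let $q_u$ be the law of $\Theta+W_u$. By A2 and the standard Hessian bounds for Gaussian convolutions,

$$(L^2+u)^{-1}\mathrm I\preceq-\nabla^2\log q_u\preceq \mathrm I .$$

Put $\mathcal I_u=\mathbb E_{p_u}|\nabla\log(p_u/q_u)|^2$, and fix $0<\tau\le\frac18$. By Lemma 2(i), $\int_0^\tau\|r_u\|^2\,\mathrm du\le2G$. By Lemma 5 below, some $u\in(0,\tau]$ satisfies

$$\|r_u\|^2+\mathcal I_u\le128\tau+18G/\tau .$$

Let $\Psi,\Phi$ be the potentials of the minimizer of $I(X;\theta)-\mathbb E\langle X,\theta\rangle$ with marginals $\mu,q_u$. Its value is $-\mathbb E_\mu\Psi-\mathbb E_{q_u}\Phi$. This value is at most $J_\star(\mu,\nu_\star)$, because adding independent noise to $\Theta$ does not increase the objective. Lemma 4 with $w=L^2+u$ gives

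$$I(X;\theta_u)-\mathbb E\langle X,\theta_u\rangle+\mathbb E_\mu\Psi+\mathbb E_{p_u}\Phi\le CL^4(\tau+G/\tau).$$

Since $\Phi$ is $1$-Lipschitz, $|\mathbb E_{p_u}\Phi-\mathbb E_{q_u}\Phi|\le u$. Hence

$$J_U(\pi)\le J_u(\pi)\le I(X;\theta_u)-\mathbb E\langle X,\theta_u\rangle+u\le J_\star(\mu,\nu_\star)+CL^4(\tau+G/\tau).$$

Take $\tau=\min\{1,\sqrt G\}/8$, or let $\tau\to0$ if $G=0$. □

**Proof of Theorem 4.** Set $U=LD/\sqrt\zeta$, $\eta=8LD\sqrt\zeta$ and $J_\star=J(\pi_\star)$. We may assume $\eta\le\frac14$, since otherwise (8) is trivial. By A1 and Pinsker's inequality,

$$\mathrm{TV}(\pi_{j+1},\mathcal M\pi_j)\le\zeta\qquad\text{for }2m\le j\le2n+1. \tag{12}$$

We also use the following resampling step. Suppose one marginal of an admissible law is to be replaced by another admissible marginal within $\zeta$ of it. Pass that coordinate through the kernel of a maximal coupling. This moves the law by at most $\zeta$ in total variation and does not increase mutual information. By Cauchy–Schwarz, it increases $J$ by at most $2LD\sqrt\zeta\le\eta$. In particular, $J_\star(\mu_k,\nu_\star)\le J_\star+\eta$.

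*One round.* Put

$$e_k=J_U(\pi_{2k})-J_\star,\qquad \sigma=\mathcal M\pi_{2k},\qquad b=J_U(\sigma)-J_\star,\qquad G=J(\sigma)-J_U(\sigma).$$

Lemma 2(ii) gives $b+G\le e_k$. The law $\sigma$ has the exact prior as its second marginal. Lemma 3 therefore gives $b\le\eta+K(G+\sqrt G)$, with $K=CL^4\ge1$. By Lemma 2 and (12),

$$J_U(\pi_{2k+2})\le J(\mathcal M\pi_{2k+1})+\eta\le J_U(\pi_{2k+1})+\eta\le J_U(\sigma)+2\eta. \tag{13}$$

So $e_{k+1}\le b+2\eta$. Let $\phi(x)=\min\{t,t^2\}$ with $t=x_+/(2K)$, and put $x_k=e_k-3\eta$. Then $G\ge\phi(b-\eta)\ge\phi(x_{k+1})$, and therefore

$$x_{k+1}+\phi(x_{k+1})\le x_k+2\eta .$$

*The recursion.* Suppose $x_n>4K\sqrt\eta$. Then $\phi(x_n)\ge4\eta$, and backward induction gives

$$x_{k+1}+\tfrac12\phi(x_{k+1})\le x_k\qquad\text{for }m\le k<n.$$

At the start, $x_m\le J_1(\pi_{2m})-J_\star\le CL^2D^2$. While the sequence exceeds $2K$, each step divides it by at least $1+1/(4K)$. It therefore falls below $2K$ within the first $(n-m)/2$ steps. After that, each step increases $1/x_k$ by at least $1/(10K^2)$. In all cases,

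$$e_n\le C\Big(\frac{K^2}{n-m}+K\sqrt\eta\Big).$$

*Conclusion.* By (13), $J(\mathcal M\pi_{2n+1})\le J_\star+e_n+\eta$. Resampling its second marginal gives a coupling $\bar\pi$ of $\mu_\star$ and $\nu_\star$. By (2) and (12),

$$\mathrm{KL}(\bar\pi|\pi_\star)\le e_n+2\eta,\qquad \mathrm{TV}(\pi_{2n+2},\bar\pi)\le2\zeta .$$

Pinsker's inequality gives (8). □

**Proof of Corollary 1.** Choose $\zeta=1/\mathrm{poly}(L,D,1/\alpha)$ so that the last term of (8) is at most $\alpha^2/2$. Take $m=\lceil\kappa^{-1}\log(CM/\zeta^2)\rceil$, and take $n-m$ of order $L^8/\alpha^2+L^4\log(2LD)$. For $\delta$ below the stated bound, (7) verifies the hypothesis of Theorem 4.

For the independent initialization, data processing gives $H^2(\mu_\star,\mu_0)\le \mathrm{KL}(\mu_\star|\mu_0)\le\delta^2$. For $s,t\ge0$, we have $(s-4t)_+\le4(\sqrt s-\sqrt t)^2$. Hence $a(4)\le4\delta^2$. □

### C.1. Auxiliary Results

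The next lemma applies the transport proof of the HWI inequality (Otto & Villani, 2000; Cordero-Erausquin, 2002) conditionally on $X$. We drop the index $u$.

**Lemma 4.** *Let $q=q_u$ satisfy $-\nabla^2\log q\succeq \mathrm I/w$. Let $Q(\mathrm dx,\mathrm d\theta)=e^{\langle x,\theta\rangle-\Psi(x)-\Phi(\theta)}\mu(\mathrm dx)q(\mathrm d\theta)$ have marginals $\mu,q$. Write $Q_\theta$ for its conditional law of $X$, and $P_\theta$ for that of $X$ given $\theta_u=\theta$. Then*

$$\mathcal K:=\mathbb E\,\mathrm{KL}(P_\theta|Q_\theta)\le(w+4w^2)\big(\|r\|^2+\mathcal I\big).$$

**Proof** For each $x$, let $\theta'=\theta+\Delta$ be the optimal quadratic transport from $p(\cdot|x)$ to the conditional density $Q(\cdot|x)$. The density $p(\cdot|x)$ has finite entropy, second moment and Fisher information. Displacement convexity of the entropy (Ambrosio et al., 2008, §10.4) therefore gives

$$\mathbb E\log Q(\theta'|X)\ge\mathbb E\log p(\theta|X)+\mathbb E\langle\nabla\log p(\theta|X),\Delta\rangle .$$

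Strong log-concavity of $q$ gives

$$\log Q(\theta'|x)\le\log Q(\theta|x)+\langle\nabla\log q(\theta)+x,\Delta\rangle-\frac{|\Delta|^2}{2w}-\Phi(\theta')+\Phi(\theta).$$

Put $v=r+\nabla\log(p/q)$. Then $\|v\|^2=\|r\|^2+\mathcal I$, and

$$\nabla\log p(\theta|X)-\nabla\log q(\theta)-X=v-m(\theta).$$

Also, $\mathbb E\log[p(\theta|X)/Q(\theta|X)]=\mathcal K+\mathrm{KL}(p|q)\ge\mathcal K$. Combining these facts,

$$\mathcal K'+\frac{\|\Delta\|^2}{2w}\le\|v\|\,\|\Delta\|,\qquad \mathcal K':=\mathcal K+\mathbb E\big[\Phi(\theta')-\Phi(\theta)-\langle m(\theta),\Delta\rangle\big].$$

The exponential form of $Q$ shows that $\mathcal K'=\mathbb E\,\mathrm{KL}(P_\theta|Q_{\theta'})\ge0$. Hence $\|\Delta\|\le2w\|v\|$ and $\mathcal K'\le w\|v\|^2/2$.

The Hessian of $\Phi$ is a covariance matrix of $X$, so $\nabla^2\Phi\preceq \mathrm I$. By Pinsker's inequality,

$$|m(\theta)-\nabla\Phi(\theta')|^2\le2\,\mathrm{KL}(P_\theta|Q_{\theta'}).$$

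Expanding $\Phi(\theta)$ around $\theta'$ now gives

$$\mathcal K\le\mathcal K'+\sqrt{2\mathcal K'}\,\|\Delta\|+\tfrac12\|\Delta\|^2\le2\mathcal K'+\|\Delta\|^2\le(w+4w^2)\|v\|^2.\qquad\square$$

**Lemma 5.** *In the setting of Lemma 3, $\int_0^\tau\mathcal I_u\,\mathrm du\le128\tau^2+16G$ for $\tau\le\frac18$.*

**Proof** Let $A_u=\mathrm{KL}(p_u|q_u)$. The two flows have the same initial law, so $A_u\le u/2$ by Girsanov's theorem. With $g=\sqrt{p_u/q_u}$, the Fokker–Planck equations give

$$A_u'+\tfrac12\mathcal I_u=2\int\langle gm,\nabla g\rangle\,\mathrm dq_u=-2\int(g-1)\,\mathrm{div}_q(gm)\,\mathrm dq_u,$$

where $\mathrm{div}_qZ=\mathrm{div}Z+\langle Z,\nabla\log q_u\rangle$. Since $-\nabla^2\log q_u\preceq \mathrm I$, Bochner's identity gives

$$\|\mathrm{div}_qZ\|^2\le\|\nabla Z\|^2+\|Z\|^2\quad\text{in }L^2(q_u),$$

with the Hilbert–Schmidt norm on matrices.

Next, $\nabla m=\mathbb E[(X-m)\otimes s\mid\theta]$. So $\|\nabla m\|_{L^2(p_u)}\le\|s\|\le1+\|r\|$. We also have $\|g-1\|^2\le A_u$, $\|\nabla g\|^2=\mathcal I_u/4$ and $|m|\le1$. Therefore

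$$A_u'+\tfrac12\mathcal I_u\le2\sqrt{A_u}\Big(2+\|r_u\|+\tfrac12\sqrt{\mathcal I_u}\Big).$$

By Young's inequality,

$$A_u'+\tfrac14\mathcal I_u\le4\sqrt{A_u}+2A_u+\|r_u\|^2 .$$

Let $A_\star=\sup_{u\le\tau}A_u$ and $S=4\tau\sqrt{A_\star}+2\tau A_\star+2G$. Integration gives $A_\star\le S$ and $\int_0^\tau\mathcal I_u\,\mathrm du\le4S$. Hence

$$S\le4\tau\sqrt S+\tfrac14S+2G\le16\tau^2+\tfrac12S+2G,$$

so $S\le32\tau^2+4G$. □
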